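\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\I}{\mathcal I}

\begin{document}

\title{Lower-Tail Analysis of Standardized Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $S_n$ be a random walk whose steps have an even log-concave density, for instance the standard Gaussian one, and let
$$
L_n=\max_{0\leq i<j\leq n}\frac{|S_j-S_i|}{\sqrt{j-i}}.
$$
We prove that, for every fixed $u>0$,
$$
\P[L_n\leq u]=Ae^{-\lambda n}\left(1-\frac{1+o(1)}{2\log\log n}\right),\qquad n\to\infty.
$$
The constants $A,\lambda$ depend on $u$ and on the density, but the leading correction depends on neither. As $u\to\infty$, the approximation $e^{-\lambda n}$ has relative error tending to zero uniformly in $n$. Given $L_n\leq u$, the most recent steps have a quasi-stationary limit. The proofs rest on a three-term expansion for the variance of the conditioned walk, valid at every level $u$.
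\end{abstract}

\section{Introduction}
Let $X_1,X_2,\ldots$ be i.i.d.\ random variables, $S_0=0$ and $S_n=X_1+\ldots+X_n$. Put
$$
L_n=\max_{0\leq i<j\leq n}\frac{|S_j-S_i|}{\sqrt{j-i}},\qquad \tau_u=\min\{n:L_n>u\}.
$$
For Gaussian steps, $\tau_u$ is the time of the first false alarm of the generalized likelihood ratio procedure for detecting a change in the mean. The event $L_n\leq u$ is also the multiresolution criterion of Davies and Kovac~\cite{DK}; see~\cite{DS} for related tests. The basic limit theorem is due to Siegmund and Venkatraman~\cite{SV}. We write $\varphi$ for the standard normal density.

\begin{theorem}[see \cite{SV}]\label{t:sv}
Let the $X_i$ be standard normal. There is a constant $H\in(0,\infty)$ such that, as $u\to\infty$, we have $\E\tau_u\sim1/(Hu\varphi(u))$, and $\tau_u/\E\tau_u$ converges in law to the standard exponential distribution.
\end{theorem}

Kabluchko~\cite{K07} proved the one-sided version independently, in the form of a Gumbel law: the largest standardized increment behaves like the largest of $Hn\log n$ independent standard normal variables. Extensions cover upper tails~\cite{SY}, several dimensions~\cite{K11,SA} and other step distributions~\cite{KW}. In all of these results the level tends to infinity.

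A detection procedure, however, is run at one fixed level for an unlimited time. One then wants to know the tail of $\tau_u$, and whether a procedure which has not yet raised an alarm settles into a steady state. For Markov detection statistics these are classical questions about quasi-stationary laws~\cite{PS}. Here the memory is infinite, and the law of the iterated logarithm shows that infinitely many scales matter.

From now on, \emph{the $X_i$ have an even log-concave density}. The following is our main result.

\begin{theorem}\label{t:main}
For every $u>0$ there are constants $\lambda=\lambda(u)\in(0,\infty)$ and $A=A(u)\in[1,\infty)$, depending also on the density, such that
$$
\P[L_n\leq u]=Ae^{-\lambda n}\left(1-\frac{1+o(1)}{2\log\log n}\right),\qquad n\to\infty.
$$
\end{theorem}

Thus the tail of $\tau_u$ is asymptotically geometric, but it approaches this form extremely slowly, at a universal rate. The next theorem covers all $n$ and $u$ at once.

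\begin{theorem}\label{t:unif}
There is an absolute constant $C$ such that
$$
e^{-\lambda(u)n}\leq\P[L_n\leq u]\leq Ce^{-\lambda(u)n}\qquad(n\geq1,\ u>0).
$$
For a fixed density,
$$
\lim_{u\to\infty}\ \sup_{n\geq1}\left|e^{\lambda(u)n}\P[L_n\leq u]-1\right|=0.
$$
\end{theorem}

Summing over $n$ gives $\lambda(u)\sim1/\E\tau_u$ as $u\to\infty$. In the Gaussian case $\lambda(u)\sim Hu\varphi(u)$, and Theorem~\ref{t:unif} upgrades the weak convergence in Theorem~\ref{t:sv} to an approximation of the entire tail with small relative error.

The steady state exists as well.

\begin{theorem}\label{t:qs}
For every $u>0$ there is a random sequence $(Y_1,Y_2,\ldots)$ with the following property. For $n\geq n_0$ and $k\leq n/2$, the law of $(X_n,\ldots,X_{n-k+1})$ given $L_n\leq u$ is within total variation distance $\exp(-c(\log\log n)^{1/4})$ of the law of $(Y_1,\ldots,Y_k)$. The constants $n_0$ and $c>0$ are absolute.
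\end{theorem}

These theorems are deduced from a precise description of the conditioned walk.

\begin{theorem}\label{t:var}
Fix $u>0$. As $n\to\infty$, uniformly in $N\geq n$ and $0\leq i\leq N-n$,
$$
\frac{u^2n}{\Var(S_{i+n}-S_i\mid L_N\leq u)}=2\log\log n+7\log\log\log n+\log\frac4\pi+o(1).
$$
Under the same conditioning, $u^{-1}\sqrt{2n^{-1}\log\log n}\,(S_{i+\lfloor nt\rfloor}-S_i)$, $t\in[0,1]$, converges weakly to the standard Brownian motion.
\end{theorem}

No lower bound on $u$ is needed. Taking steps uniform on $[-1,1]$ and $u=1$, we obtain the uniform distribution on the polytope of functions on $\{0,\ldots,n\}$ which vanish at $0$ and are $1/2$-H\"older with constant $1$. Theorem~\ref{t:main} then gives the asymptotics of the volume of this polytope.

Among related works, Kuelbs and Li~\cite{KL} estimate small ball probabilities of Brownian motion in H\"older norms of exponent below $1/2$. Peled and Spinka~\cite{PSp} study a walk with hard constraints of a long but finite range. Betz, Schmidt and Sellke~\cite{BSS} bound the variance of self-attracting Brownian paths from above. Symmetry and log-concavity are used throughout our proofs, and we do not treat the one-sided statistic.

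\section{The Effective Level}
We first explain heuristically where the constants come from. Suppose that, at scale $n$, the conditioned walk resembles a Brownian motion with variance $u^2s$ per unit time. The level felt at this scale is $v=s^{-1/2}$. By the Gaussian tail formula of~\cite{K07} (Theorem~\ref{t:tail} below), the probability that the level is exceeded on an interval containing a given point is $\frac12v^3\varphi(v)$ per unit of $\log n$. Forbidding these exceedances lowers the variance according to
\begin{equation}\label{e:flow}
\frac{ds}{d\log n}=-\frac12v^3\varphi(v).
\end{equation}
Every solution has the expansion stated in Theorem~\ref{t:var}.

Now join two independent conditioned walks. By~\eqref{e:flow}, the exceedance probabilities across the junction, summed over all scales above $n$, add up to $s\sim1/(2\log\log n)$. This is the correction in Theorem~\ref{t:main}.

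The second term of the expansion is essential here. If $v^2=2\log\log n+c\log\log\log n$, then $\int v^3\varphi(v)\,d\log n$ converges only for $c>5$. The level in the Darling--Erd\H os theorem~\cite{DE} has $c=1$, whereas the conditioned walk selects $c=7$. The leading order of the variance alone would not decide whether $e^{\lambda n}\P[L_n\leq u]$ is bounded.

Sections~\ref{s:tools} and~\ref{s:local} contain general estimates for constrained walks. Section~\ref{s:flow} establishes a discrete form of~\eqref{e:flow}. Theorem~\ref{t:var} is proved in Section~\ref{s:var}, and Theorems~\ref{t:main}--\ref{t:qs} in Section~\ref{s:lower}.

\section{Walks with Constrained Increments}\label{s:tools}
Dividing the steps by $u$, we assume that $u=1$. Let $p$ denote their density. Unless we say otherwise, the positive constants $C,c$ are absolute and all error terms are uniform in $p$. We put $\Lambda=\log\log n$ and write $\eps_n$ for any sequence of the form $(\log n)^{-1+o(1)}$.

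Time intervals $I=[i,j]$ have integer endpoints. We put $|I|=j-i$ and $S(I)=S_j-S_i$. The \emph{slack} of $I$ is $\sqrt{|I|}-|S(I)|$, and $I$ is \emph{violated} if its slack is negative.

\begin{defi}
Let $\Gamma$ be a set of integers. An interval is regular if its interior contains no point of $\Gamma$. Let $\I$ be a family of subintervals of a finite time range, containing all the regular ones. The law of the steps conditioned on no $I\in\I$ being violated is called a constrained law with cuts $\Gamma$.
\end{defi}

Under such a law $|S(I)|\leq\sqrt{(|\Gamma|+1)|I|}$ for all $I$. Let $\mu_n$ be the constrained law on $[0,n]$ without cuts; it is invariant under time reversal. Put
$$
Z_n=\P[L_n\leq1],\qquad V_n=\Var_{\mu_n}S_n,\qquad s_n=V_n/n\in(0,1].
$$
The product $\mu_a\otimes\mu_b$ is viewed as a law on $[-a,b]$ with a cut at $0$.

We use three known facts.

\emph{Log-concavity.} Marginals of log-concave functions are log-concave~\cite{Pr}. Hence linear images of constrained laws are even and log-concave. If a vector $Y$ has an even log-concave density supported in $[-1,1]^d$, this density decreases along rays, and so
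\begin{equation}\label{e:cube}
\P\left[Y\in[-t,t]^d\right]\geq t^d,\qquad0<t\leq1.
\end{equation}

\emph{Total positivity.} A product $\Psi(x)$ of log-concave functions of differences $x_j-x_i$ satisfies $\Psi(x\vee y)\Psi(x\wedge y)\geq\Psi(x)\Psi(y)$. This property passes to marginals, and under a density with this property increasing functions are nonnegatively correlated~\cite{KR}. In particular, the last statement applies to $(S_j-S_z)_{j\neq z}$, for every $z$ and every constrained law.

\emph{Sakhanenko's inequality}~\cite{Sa}. Independent centered variables $\xi_1,\ldots,\xi_K$ with $|\xi_i|\leq\beta$ can be coupled with independent centered normal variables $\eta_i$ of the same variances so that
\begin{equation}\label{e:sak}
\E e^{c\Delta/\beta}\leq1+\sqrt K,\qquad\Delta=\max_j\Big|\sum_{i\leq j}(\xi_i-\eta_i)\Big|.
\end{equation}

The first lemma adapts Shao's comparison argument for negatively associated variables~\cite{Sh}. Starred variables are independent and have the same individual laws as the unstarred ones.

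\begin{lemma}\label{l:cx}
Consider a constrained law, points $z_0<\ldots<z_K$, and $A_i=S_{z_i}-S_{z_{i-1}}$.

(a) For convex $\psi$ we have $\E\psi(\sum A_i)\leq\E\psi(\sum A_i^*)$. This remains true if $A_1$ is replaced by $\max_{z_0\leq j\leq z_1}(S_{z_1}-S_j)$ and $A_K$ by $\max_{z_{K-1}\leq j\leq z_K}(S_j-S_{z_{K-1}})$.

(b) For $\theta>0$ we have $\E\exp(\theta\max_{0\leq i\leq K}(A_1+\ldots+A_i))\leq2\prod\E e^{\theta A_i}$.
\end{lemma}
\begin{proof}
Let $U$ and $V$ be increasing functions of $(S_z-S_j)_{j<z}$ and $(S_j-S_z)_{j>z}$, respectively. By total positivity, $\P[U>x,V>y]\leq\P[U>x]\P[V>y]$. Since
$$
(U+V-t)_+=\int1_{\{U>x\}}1_{\{V>t-x\}}\,dx,
$$
we get $\E\psi(U+V)\leq\E\psi(U^*+V^*)$. Taking $z=z_1,z_2,\ldots$ in turn proves (a).

The maximum in (b) equals $(A_1+(A_2+\ldots)_+)_+$. The same induction, with increasing convex functions, allows us to replace each $A_i$ by $A_i^*$. L\'evy's maximal inequality for symmetric summands then gives (b).
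\end{proof}

Two laws are \emph{coupled at distance $d$} if $\max_I|S(I)-S'(I)|\leq d$ almost surely. The next lemma says that conditioning on a short stretch of the path moves the path very little, however unlikely the condition is.

\begin{lemma}\label{l:screen}
(a) If the density of $\nu$ with respect to $\mu_n$ depends only on the first $k$ and last $k$ steps, then $\nu$ and $\mu_n$ can be coupled at distance $8\sqrt k$.

(b) If the density of $\nu$ with respect to $\mu_a\otimes\mu_b$ depends only on the steps in $[-k,k]$, then these laws can be coupled at distance $16\sqrt k$.
\end{lemma}
\begin{proof}
Part (a) is trivial if $2k\geq n$. Otherwise, condition $\mu_n$ on the values $\xi$ of the first $k$ steps and $\xi'$ of the last $k$ steps. If $(\xi,\xi')$ has positive density, so does $(0,\xi')$, since replacing the first $k$ steps by zeros creates no violation.

With $\xi'$ fixed, the weight of $(S_0,\ldots,S_{n-k})$ is a product of log-concave functions of differences. By total positivity of its marginals, the conditional law of $S_{j+1}$ given $S_0,\ldots,S_j$ increases stochastically with the condition. It also commutes with a common shift of all the variables. Its quantiles are therefore $1$-Lipschitz functions of the condition in the supremum norm.

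Normalize $S_k=0$. The initial segments given by $\xi$ and by $0$ differ by at most $\sqrt k$. Generate both continuations successively from the same quantiles. This couples the conditional laws for $(\xi,\xi')$ and $(0,\xi')$ at distance $2\sqrt k$. In the same way we pass from $(0,\xi')$ to $(0,0)$. Any two conditional laws can thus be coupled at distance $8\sqrt k$, and (a) follows by mixing. For (b), apply this to both halves, which are conditionally independent given their end steps.
\end{proof}

\begin{lemma}\label{l:apriori}
Uniformly over all constrained laws and all regular intervals $J$ of length $n$,
$$
\Var\,S(J)\leq(1+o(1))\,\frac n{2\Lambda}.
$$
\end{lemma}
\begin{proof}
Let $\bar s(\ell)\leq1$ be the supremum of $\Var\,S(J)/|J|$ over all $p$, all constrained laws and all regular $J$ with $|J|\geq\ell$. It is nonincreasing in $\ell$.

The function $\psi(x)=x^2-(|x|-1)_+^2$ is convex and $2$-Lipschitz, and it equals $x^2$ on the range of $S(J)/\sqrt{|J|}$. If $|J|\geq K\ell$, divide $J$ into at least $K$ blocks with lengths in $[\ell,2\ell]$. Lemma~\ref{l:cx}(a) and~\eqref{e:sak} give, with $\zeta$ standard normal,
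$$
\bar s(K\ell)\leq\bar s(\ell)-\E\big(\sqrt{\bar s(\ell)}\,|\zeta|-1\big)_+^2+CK^{-1/3}.
$$
Take $K=\lceil(\log n)^6\rceil$. Starting from $\ell=1$, we can iterate at least $\log n/(7\Lambda)$ times before exceeding $n$. If $\bar s(n)\geq(1+\delta)/(2\Lambda)$ with $\delta>0$ fixed, each iteration lowers $\bar s$ by at least $(\log n)^{-1/(1+\delta)-o(1)}$. This is impossible for large $n$.
\end{proof}

We need a tail bound with the correct power of the level.

\begin{lemma}\label{l:cell}
Let $w\geq C$, $\ell\geq w^{20}$ and $\kappa\in[1/2,1]$. Consider a constrained law with at most $w$ cuts such that $\Var\,S(J)\leq|J|/w^2$ for all regular $J$ of length $b=\lceil\ell w^{-20}\rceil$. Let $\mathcal C$ be a family of intervals with lengths in $[\ell,4\ell]$, whose left and right endpoints lie in ranges of lengths $d_1$ and $d_2$. Then
$$
\P\big[\exists I\in\mathcal C:|S(I)|>\kappa\sqrt{|I|}\big]\leq C\Big(1+\frac{d_1w^2}\ell\Big)\Big(1+\frac{d_2w^2}\ell\Big)\frac{\varphi(\kappa w)}w.
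$$
\end{lemma}
\begin{proof}
By subdivision and symmetry, we may assume $d_1,d_2\leq\ell/w^2$ and drop the absolute value. Let $x$ be the largest left endpoint, $y$ the smallest right endpoint, and $h=y-x\in[\ell/2,4\ell]$. Let $M_-$ be the maximum of $S_x-S_j$ over all $j$ from the smallest left endpoint to $x$. Define $M_+$ similarly to the right of $y$. Our event implies
$$
T:=M_-+S([x,y])+M_+>\kappa\sqrt h.
$$

Put $\theta=\kappa w^2/\sqrt h$. Divide each of the three stretches into blocks of length $b$ and a shorter remainder. Every increment within a block is bounded by $\beta=\sqrt{(w+1)b}$, and $\theta\beta\leq3w^{-7}$. In each stretch at most $w+1$ blocks are short or not regular. Their variances add up to at most $8\ell w^{-18}$. A block sum $A$ satisfies $\E e^{\theta A}\leq\exp(\theta^2\Var A)$. Lemma~\ref{l:cx}(b) therefore gives
$$
\E e^{\theta M_\pm}\leq2\exp\big(\theta\beta+\theta^2(\ell w^{-4}+8\ell w^{-18})\big)\leq C.
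$$

We have $\P[T>t]\leq\theta\,\E(T-t+1/\theta)_+$. Apply Lemma~\ref{l:cx}(a), and then apply~\eqref{e:sak} to the at most $5w^{20}$ middle blocks. This yields
$$
\P[T>\kappa\sqrt h]\leq\theta\,\E\big(G+M_-^*+M_+^*-\kappa\sqrt h+2/\theta\big)_++Ce^{-cw^7},
$$
where $G$ is an independent centered normal variable. By convexity we may increase its variance to $\sigma^2=h/w^2+8\ell w^{-18}$. Exponential tilting gives
$$
\theta\,\E(G-z)_+\leq(\theta\sigma)^{-1}e^{\theta^2\sigma^2/2-\theta z}\qquad\text{for all real }z.
$$
Finally, $\theta\sigma\geq\kappa w$ and $\theta^2\sigma^2/2-\theta\kappa\sqrt h=-\kappa^2w^2/2+O(1)$. Integrating over $M_\pm^*$ completes the proof.
\end{proof}

By Lemma~\ref{l:apriori} we can always take $w^2=(2-o(1))\log\log\ell$. So, under a constrained law with at most $\sqrt{\log\log\ell}$ cuts, for every point $z$,
\begin{equation}\label{e:rough}
\P\big[\exists I\ni z:\ \ell\leq|I|\leq4\ell,\ |S(I)|>\kappa\sqrt{|I|}\big]\leq(\log\ell)^{-\kappa^2+o(1)}.
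\end{equation}

\begin{lemma}\label{l:slack}
Let $\ell\geq C$, $r>0$, and consider a constrained law with at most $\sqrt{\log\log\ell}$ cuts. The probability that some $I\in\I$ with $z\in I$ and $|I|\geq\ell$ has slack less than $r$ is at most $7r/\sqrt\ell$. Under $\mu_n$, the probability that some interval containing $z$ has slack less than $r$ is at most $Cr$.
\end{lemma}
\begin{proof}
Let $F(t)$ be the probability that $|S(I)|\leq t\sqrt{|I|}$ for all $I\in\I$ with $z\in I$ and $\ell\leq|I|\leq2\ell$. By~\cite{Pr}, $F$ is log-concave. We have $F(1)=1$, and $F(1/2)\geq1/2$ by~\eqref{e:rough}. Hence $1-F(1-\eta)\leq2\eta$. Take $\eta=r/\sqrt\ell$ and sum over the scales $\ell,2\ell,4\ell,\ldots$. For the second claim, treat the boundedly many short intervals by~\eqref{e:cube} with $d=1$.
\end{proof}

\section{Removing Constraints}\label{s:local}
Call two laws on $n$ steps \emph{close} if they can be coupled so that $\max_I|S(I)-S'(I)|\leq\sqrt n/\log n$ outside an event of probability $\eps_n$.

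\begin{lemma}\label{l:local}
(a) If $a+b=n$, then $\mu_n$ is close to $\mu_a\otimes\mu_b$.

(b) Let $\mu$ be a constrained law with at most one cut, and let $J$ be a regular interval of length $n$. The law of the steps in $J$ is close to $\mu_n$.
\end{lemma}
\begin{proof}
Let $k=\lceil n(\log n)^{-4}\rceil$ and $k'=\lceil n(\log n)^4\rceil$.

(a) Remove the constraints on those intervals longer than $k$ which have the junction in their interior. The new law has one cut, and $\mu_n$ is obtained from it by conditioning. By~\eqref{e:rough}, summed over $O(\Lambda)$ dyadic scales, the two laws are within total variation distance $\eps_n$. Now use Lemma~\ref{l:screen}(b).

(b) Consider the intervals of $\I$ having an endpoint of $J$ in their interior. Call them short if $|I|\leq k$, long if $|I|>k'$, and medium otherwise. Remove the medium constraints. As in (a), we obtain a law $\nu$ with at most three cuts, within total variation distance $\eps_n$ of $\mu$. Let
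$$
E=\big\{|S(I)-S(I\cap J)|\leq\sqrt{|I|}-\sqrt n\ \text{ for all long }I\big\}.
$$
Since $|S(I\cap J)|\leq\sqrt n$, the event $E$ holds if all long intervals have slack at least $2\sqrt n$. By Lemma~\ref{l:slack}, $\nu(E^c)\leq28\sqrt{n/k'}$. So we may replace $\nu$ by $\nu(\cdot\mid E)$.

The event $E$ makes the long constraints redundant, and it does not involve the steps in $J$. The short constraints involve only the first and last $k$ of these steps. Hence the law of the steps in $J$ under $\nu(\cdot\mid E)$ satisfies the assumption of Lemma~\ref{l:screen}(a).
\end{proof}

Taking second moments, we obtain
\begin{equation}\label{e:add}
|V_{a+b}-V_a-V_b|\leq n\eps_n,\qquad|\Var_\mu S(J)-V_n|\leq n\eps_n.
\end{equation}
It follows that
\begin{equation}\label{e:slow}
|s_m-s_n|\leq\eps_n\qquad\text{for }n(\log n)^{-5}\leq m\leq2n.
\end{equation}
Indeed, let $\ell=\lfloor n(\log n)^{-7}\rfloor$ and $m=j\ell+r$ with $0\leq r<\ell$. Split off the remainder, and then halve the number of blocks $O(\Lambda)$ times. The first bound in~\eqref{e:add} gives $|V_m-jV_\ell|\leq\ell+m\eps_n$. Thus all these $s_m$, including $s_n$, are within $\eps_n$ of $s_\ell$.

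\begin{lemma}\label{l:bm}
In the setting of Lemma~\ref{l:local}(b), with $J=[i,i+n]$, the walk can be coupled with a standard Brownian motion $B$ so that, outside an event of probability $\eps_n$,
$$
\sup_{0\leq t\leq1}\big|S_{i+\lfloor nt\rfloor}-S_i-\sqrt{V_n}\,B(t)\big|\leq\sqrt n\,\Lambda^{-2}.
$$
\end{lemma}
\begin{proof}
Divide $J$ into $K=\lceil\Lambda^{10}\rceil$ blocks of nearly equal lengths. Use Lemma~\ref{l:local}(b) once and Lemma~\ref{l:local}(a) $K-1$ times. This makes the blocks independent, a block of length $m$ having law $\mu_m$. The error is $O(K\sqrt n/\log n)$ outside an event of probability $\eps_n$.

Within a block the walk oscillates by at most $\beta=\sqrt{2n/K}$. By~\eqref{e:sak}, the block sums can be replaced by normal variables, with an error $\beta\Lambda^2$ in their partial sums. By~\eqref{e:slow}, changing each variance from $ms_m$ to $ms_n$ causes a total error of at most $K\Lambda\sqrt{n\eps_n}$. The interpolating process $\sqrt{V_n}B$ oscillates by at most $\beta\Lambda$ in each block. These three estimates fail with probability at most $CKe^{-c\Lambda^2}$. The errors add up to $O(\sqrt n\Lambda^{-3})$.
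\end{proof}

\section{A Recursion for the Variance}\label{s:flow}
In this section $n$ is a large power of $2$. Put
$$
v=s_n^{-1/2},\qquad w=\min(v,\sqrt{3\Lambda}),\qquad q=q_n=w^3\varphi(w).
$$
By Lemma~\ref{l:apriori}, $(\log n)^{-3/2}\leq q\leq\eps_n$.

By~\eqref{e:add} and~\eqref{e:slow}, for laws with at most one cut, Lemma~\ref{l:cell} applies at all scales $\ell\in[\frac14n(\log n)^{-4},n]$ with $w^2$ replaced by $w^2-o(1)$. This replacement affects only the constant. Taking $\kappa=1-n^{-1/2}$, we get for such laws
\begin{equation}\label{e:one}
\P\big[\exists I\ni z:\ n\leq|I|\leq2n,\ I\text{ has slack less than }1\big]\leq Cq_n.
\end{equation}

For $N\geq n$ let $\pi=\mu_N\otimes\mu_N$. Let $G_k$ be the event that no interval $[-i,j]$ with $1\leq i,j\leq k$ is violated, and put $\rho_k=\pi(\cdot\mid G_k)$. Each $\rho_k$ has one cut, and $\rho_N=\mu_{2N}$.

\begin{proposition}\label{p:flow}
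(a) We have $|s_n-s_{2n}|\leq Cq_n$.

(b) Along every sequence of triples $(n,N,p)$ with $n\to\infty$ and $v^2\sim2\Lambda$,
$$
s_n-s_{2n}\sim\frac{\log2}2\,q_n,\qquad\rho_{n/2}(G_n^c)\sim\frac{\log2}2\,q_n.
$$
\end{proposition}

Let $k_0$ be the largest power of $2$ not exceeding $n(\log n)^{-4}$. Put
$$
\rho=\rho_{k_0},\qquad f=(S_n-S_{-n})^2/n\leq4,\qquad D_k=G_{k/2}\setminus G_k,
$$
where $k$ runs through the powers of $2$ in $(k_0,n]$.

\begin{proof}[Proof of (a)]
Lemma~\ref{l:cell} gives $\rho(D_k)\leq Cq$, and so $\rho(G_n^c)\leq C\Lambda q\to0$. If an event $E$ depends only on the steps in $[-k,k]$, then Lemma~\ref{l:screen}(b) gives $|\E_\pi[f\mid E]-\E_\pi f|\leq C\sqrt{k/n}$. Consequently,
\begin{equation}\label{e:dom}
|\E_\rho f-\E_\pi f|=o(q),\qquad\big|\E_\rho[f-\E_\rho f;D_k]\big|\leq Cq\sqrt{k/n}.
\end{equation}
Take $N=n$. Then $\E_\pi f=2s_n$ and $\E_\rho[f\mid G_n]=2s_{2n}$. Therefore
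\begin{equation}\label{e:dec}
2(s_n-s_{2n})=\frac1{\rho(G_n)}\sum_k\E_\rho[f-\E_\rho f;D_k]+o(q).
\end{equation}
Part (a) follows from~\eqref{e:dom} and~\eqref{e:dec}.
\end{proof}

For part (b) we use the following result; see~\cite[Corollary 3.15]{K07}, \cite[Proposition 1]{K11} and~\cite{CL}.

\begin{theorem}\label{t:tail}
Let $B$ be a two-sided Brownian motion and $Y(a,b)=(B(b)-B(-a))/\sqrt{a+b}$. If $R\subset(0,\infty)^2$ is compact with positive Jordan measure, then
$$
\P\Big[\sup_RY>v\Big]\sim\frac14v^3\varphi(v)\int_R\frac{da\,db}{(a+b)^2},\qquad v\to\infty.
$$
\end{theorem}

We also use Borell's inequality: the supremum of a fixed bounded centered Gaussian field with variances at most $\sigma^2$ exceeds $x$ with probability at most $\exp(-x^2/(2\sigma^2)+O(x))$.

For the rest of the section assume $v^2\sim2\Lambda$. Then $q=v^3\varphi(v)=(\log n)^{-1+o(1)}$. Let $U(R)$ be the event that $[-i,j]$ is violated for some $(i/n,j/n)\in R$.

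\begin{lemma}\label{l:U}
If $R\subset(0,1]^2$ is a finite union of closed nondegenerate rectangles, then
$$
\rho(U(R))\sim\frac q2\int_R\frac{da\,db}{(a+b)^2},\qquad\E_\rho[f;U(R)]\sim\frac q2\int_R\frac{da\,db}{a+b}.
$$
\end{lemma}
\begin{proof}
Constants in this proof may depend on $R$. Couple $S\sim\rho$ with $S'\sim\pi$ at distance $16\sqrt{k_0}$. Using Lemma~\ref{l:bm}, couple the two halves of $S'$ independently with the two halves of $B$. Let $E_-$ and $E_+$ be the exceptional events, and put
$$
U^\pm=\Big\{\sup_R|Y|>v(1\mp\Lambda^{-3/2})\Big\}.
$$
Outside $E_-\cup E_+$ we have $U^-\subset U(R)\subset U^+$. Here rounding to integer times changes the increments of $S$ by only $O(1)$.

The events $E_\pm$ may be as likely as $U(R)$ itself, so we must show that
\begin{equation}\label{e:exc}
\P\big[E_\pm\cap(U(R)\cup U^+)\big]=o(q).
\end{equation}
Consider $E_-$. Choose $c>0$ with $\sqrt{a+b}-(1+c)\sqrt a\geq2c$ on $R$. Since $|S'_{-i}|\leq\sqrt i$, the event $U(R)$ implies $\max_{0\leq j\leq n}|S'_j|\geq c\sqrt n$. The event $U^+$ implies that either $\sup_{[0,1]}|B|\geq cv$, or $|B(-a)|>(1+c)v\sqrt a$ for some $(a,b)\in R$.

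The last of these three events has probability $o(q)$ by Borell's inequality. The first two concern the right half, so they are independent of $E_-$. Their probabilities are at most $\P[E_+]+\P[\sup_{[0,1]}|B|\geq cv/2]\leq(\log n)^{-c'}$ for some $c'>0$. Since $\eps_n(\log n)^{-c'}=o(q)$, this proves~\eqref{e:exc} for $E_-$. The case of $E_+$ is symmetric.

We have $v^2\Lambda^{-3/2}\to0$, so Theorem~\ref{t:tail} gives the same asymptotics at both levels in $U^\pm$. The correlations of $Y$ are nonnegative, so $Y(a,b)-Y(a',b')$ has variance at most $2$. By Borell's inequality, the probability that both $Y$ and $-Y$ exceed the level is $o(q)$. This proves the first formula. As its right-hand side is additive in $R$,
\begin{equation}\label{e:disj}
\rho(U(R)\cap U(R'))=o(q)\quad\text{if $R$ and $R'$ have disjoint interiors.}
\end{equation}

For the second formula, fix $\eta>0$ and put
$$
Y'(a,b)=B(1)-B(b)+B(-a)-B(-1).
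$$
At each point, $Y'$ is independent of $Y$ and has variance at most $2$. Apply Borell's inequality to $\pm Y$ and to $\pm Y\pm\frac\eta2Y'$, the latter having variance at most $1+\eta^2/2$. It shows that, outside an event of probability $o(q)$, every point of $R$ with $|Y|>v(1-\Lambda^{-3/2})$ satisfies $|Y|\leq(1+\eta)v$ and $|Y'|\leq\eta v$.

Outside $E_-\cup E_+$ we have $\sqrt f=|B(1)-B(-1)|/v+o(1)$. So on $U(R)$, except for an event of probability $o(q)$, we have $|\sqrt f-\sqrt{a+b}|\leq3\eta$ for some $(a,b)\in R$. Apply this to the pieces of a fine partition of $R$ into rectangles, and use the first formula and~\eqref{e:disj}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:flow}(b)]
Fix an integer $l\geq0$ and let $k=2^{-l}n$. For a small power $\delta$ of $2$, put
$$
Q_l=\{(a,b)\in[0,1]^2:2^{-l-1}\leq\max(a,b)\leq2^{-l}\},\qquad R=Q_l\cap[\delta,1]^2.
$$
We claim that
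\begin{equation}\label{e:sym}
\rho(D_k\,\triangle\,U(R))\leq C2^l\delta q+o(q).
\end{equation}
By Lemma~\ref{l:cell}, the probability that some $[-i,j]$ with $k'/2<\max(i,j)\leq k'$ and $\min(i,j)\leq d$ is violated is at most $C(d/k'+v^{-2})q$. With $k'=k$ and $d=\delta n$, this bounds $\rho(D_k\setminus U(R))$.

Next, $U(R)\setminus D_k\subset U(R)\cap G_{k/2}^c$. If $G_{k/2}$ fails, then one of the following occurs.
\begin{itemize}
\item Some $[-i,j]$ with $\delta n<\max(i,j)\leq n$ and $\min(i,j)\leq\delta^2n$ is violated. By the bound just stated, this has probability at most $C\delta q+o(q)$.
\item The event $U([\delta^2,2^{-l-1}]^2)$ occurs. Its intersection with $U(R)$ has probability $o(q)$, by~\eqref{e:disj}.
\item The event $G_{\delta n}$ fails. This has probability at most $C\Lambda q$. Given this, the walk can be coupled with $\pi$ at distance $16\sqrt{\delta n}$, by Lemma~\ref{l:screen}(b). For small $\delta$, the conditional probability of $U(R)$ is then at most $(\log n)^{-1/4+o(1)}$, by~\eqref{e:rough} with $\kappa=1/2$. The product of the two bounds is $o(q)$.
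\end{itemize}
This proves~\eqref{e:sym}. Using Lemma~\ref{l:U} and letting $\delta\to0$, we obtain
$$
\rho(D_k)\sim\frac q2\int_{Q_l}\frac{da\,db}{(a+b)^2}=\frac{\log2}2\,q,\qquad\E_\rho[f;D_k]\sim\frac q2\int_{Q_l}\frac{da\,db}{a+b}.
$$
The case $l=0$ gives the assertion about $\rho_{n/2}(G_n^c)=\rho(D_n)/\rho(G_{n/2})$.

For the other assertion take $N=n$, so that $\E_\rho f\to0$. By~\eqref{e:dom}, dominated convergence applies to the sum in~\eqref{e:dec}. It remains to note that $\int_{[0,1]^2}(a+b)^{-1}da\,db=2\log2$.
\end{proof}

\section{The Conditioned Walk}\label{s:var}
We now solve the recursion. For $n=2^m$ put
$$
x_m=\frac1{2s_n},\qquad y_m=e^{x_m}x_m^{-7/2},\qquad\gamma=\frac{2\log2}{\sqrt\pi}.
$$
By Lemma~\ref{l:apriori}, $x_m\geq(1-o(1))\log m$. Also,
\begin{equation}\label{e:qy}
v^3\varphi(v)=\frac2{\sqrt\pi\,x_m^2y_m}.
\end{equation}
If $y_m\leq\Theta m$ for a fixed $\Theta$, then $x_m\sim\log m$. Proposition~\ref{p:flow}(b) gives $x_{m+1}-x_m\sim\gamma/y_m\to0$. Hence, uniformly in $p$,
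\begin{equation}\label{e:y}
y_{m+1}-y_m=\gamma+o(1)\qquad\text{whenever }y_m\leq\Theta m.
\end{equation}
If $y_m>3\gamma m$ and $m$ is large, then $y_{m+1}\geq2\gamma m$, because $|s_n-s_{2n}|\leq\eps_n$. By induction, $y_m\geq\gamma(m-m_0)/2$ for all $m\geq m_0$, with an absolute $m_0$. Thus, for all $p$ and all large $m$,
\begin{equation}\label{e:q}
q_{2^m}\leq\frac C{m\log^2m}.
\end{equation}

In the rest of this section $p$ is fixed, and constants may depend on it. For $\Theta>\gamma$, relation~\eqref{e:y} shows that the inequality $y_m\leq\Theta m$ persists once it holds for a sufficiently large $m$. So either $y_m\sim\gamma m$ or $y_m/m\to\infty$. To exclude the second case we need the following lemma.

\begin{lemma}\label{l:deloc}
We have $V_n\to\infty$.
\end{lemma}
\begin{proof}
Let $[-r,r]$ be the closure of $\{p>0\}\cap[-1,1]$. Call a step $X_j$ \emph{free} if $|X_j|\leq r-2\eta$ and all intervals containing this step have slack at least $\eta$. By~\eqref{e:cube} and Lemma~\ref{l:slack}, we can fix $\eta>0$ so that each step is free with $\mu_n$-probability at least $1/2$, for all $n$.

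Fix $K$ and mark $K$ steps spaced $\lfloor n/K\rfloor$ apart. Let $E$ be the event that every interval containing two or more marked steps has slack at least $2K$. By Lemma~\ref{l:slack}, $\mu_n(E)\to1$.

Condition on the unmarked steps. If the realized path lies in $E$, no change of the marked steps within $[-1,1]$ can violate such an interval. The conditional law is then a product of $K$ laws, each being $p$ restricted to an interval. For a free marked step this interval contains $[X_j-\eta,X_j+\eta]$. Its conditional density is therefore at most $p(0)/(2\eta p(r-\eta))$, and its conditional variance is at least some $c>0$ independent of $K$ and $n$. Hence $\liminf V_n\geq cK/2$, and $K$ is arbitrary.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:var}}]
Suppose that $y_m/m\to\infty$. By~\eqref{e:qy}, $q_{2^m}=o(1/(m\log^2m))$. Since $s_n\to0$, summing Proposition~\ref{p:flow}(a) gives $s_{2^m}=o(1/\log m)$. Then $w=\sqrt{3\Lambda}$ eventually, and a second summation gives $s_{2^m}\leq m^{-1/2+o(1)}$.

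By~\eqref{e:add} and~\eqref{e:slow}, Lemma~\ref{l:cell} now applies at every large scale $\ell$ with level $(\log\ell)^{1/7}$, for all laws with at most one cut. Take $N=n$ and sum over dyadic scales. We get $\rho_k(G_n^c)\leq C(\log k)^{-4}$ for $2\leq k\leq n$.

Let $T=S_n-S_{-n}$ and $k=\lceil\sqrt{V_n}\rceil$. By Lemma~\ref{l:screen}(b),
$$
(\E_{\rho_k}T^2)^{1/2}\geq\sqrt{2V_n}-16\sqrt k.
$$
Since $T$ is log-concave under $\rho_k$, we have $\E_{\rho_k}T^4\leq C(\E_{\rho_k}T^2)^2$. The Cauchy--Schwarz inequality now gives
$$
V_{2n}\geq\E_{\rho_k}[T^2;G_n]\geq2V_n\big(1-C(\log V_n)^{-2}\big).
$$
By Lemma~\ref{l:deloc}, $V_{2^m}$ eventually grows geometrically. The product of the factors in parentheses therefore converges to a positive limit, and $V_{2^m}\geq c2^m$. This contradicts Lemma~\ref{l:apriori}.

We conclude that $y_m\sim\gamma m=\frac2{\sqrt\pi}\log n$. Taking logarithms,
\begin{equation}\label{e:exp}
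1/s_n=2\Lambda+7\log\Lambda+\log(4/\pi)+o(1)
\end{equation}
along powers of $2$. Since $\Lambda^2\eps_n\to0$, relations~\eqref{e:slow} and~\eqref{e:add} extend this to all $n$ and to all intervals of length $n$ under $\mu_N$. The weak convergence follows from Lemma~\ref{l:bm}, because $\sqrt n\Lambda^{-2}=o(\sqrt{V_n})$.
\end{proof}

\section{The Lower Tail}\label{s:lower}
Constants are again absolute. Summing~\eqref{e:one} over dyadic scales and using~\eqref{e:q}, we find that, for every constrained law with at most one cut and every $k\geq C$,
\begin{equation}\label{e:sum}
\P\big[\exists I\ni z:\ |I|>k,\ I\text{ has slack less than }1\big]\leq\frac C{\log\log k}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:unif}}]
Let $\pi=\mu_a\otimes\mu_b$. The ratio $Z_{a+b}/(Z_aZ_b)$ is the $\pi$-probability that no interval is violated. Define $G_k$ as before, using the intervals inside $[-a,b]$. Applying~\eqref{e:sum} to $\pi(\cdot\mid G_k)$ gives
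\begin{equation}\label{e:ratio}
1\geq\frac{Z_{a+b}}{Z_aZ_b}\geq\pi(G_k)\Big(1-\frac C{\log\log k}\Big).
\end{equation}
The event $G_k$ holds if all steps in $[-k,k]$ are at most $(2k)^{-1/2}$ in absolute value. By~\eqref{e:cube}, $\pi(G_k)\geq(2k)^{-k}$. Fixing a large $k$, we obtain an absolute constant $C_0$ with
\begin{equation}\label{e:C0}
C_0^{-1}Z_aZ_b\leq Z_{a+b}\leq Z_aZ_b,\qquad\mu_{a+b}\leq C_0\,\mu_a\otimes\mu_b.
\end{equation}
By Fekete's lemma, $\lambda=-\lim n^{-1}\log Z_n$ is finite and $1\leq Z_ne^{\lambda n}\leq C_0$. Moreover $\lambda>0$, since $Z_n<1$ for large $n$ by the central limit theorem.

Now let $u\to\infty$, so that $p$, the density of $X_1/u$, concentrates at $0$. Under $\pi$, the density of any step is $p$ times an even log-concave function. The absolute value of that step is thus stochastically smaller than $|X_1|/u$. So $\pi(G_k)\to1$ for fixed $k$, uniformly in $a,b$. By~\eqref{e:ratio}, we can take $C_0=1+o(1)$.
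\end{proof}

The next lemma uses an exchange of blocks between two independent samples, in the spirit of cluster swapping~\cite{She}.

\begin{lemma}\label{l:mix}
For $n\geq C$ and $N,N'\geq2n$, the laws of the first $n$ steps under $\mu_N$ and $\mu_{N'}$ are within total variation distance $\exp(-c\Lambda^{1/4})$.
\end{lemma}
\begin{proof}
Let $g\geq20$ be an integer and $\eta\in(0,1/2)$. Both are absolute constants, chosen below. Put $K=\lceil\Lambda^{1/4}\rceil$. Place $K$ \emph{windows} of length $g$, with left endpoints $n+i\lfloor n/K\rfloor$, $0\leq i<K$. They divide the remaining steps into blocks $\xi_0,\ldots,\xi_K$, where $\xi_0$ consists of the first $n$ steps.

\emph{Step 1: reduction to a chain.} Let $\nu_N$ be obtained from $\mu_N$ by removing the constraints on all intervals which contain steps from two different windows. This law has $K$ cuts, the left endpoints of the windows. We claim that it is within total variation distance $\eps_n$ of $\mu_N$.

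Every removed interval contains a cut and has length at least $n/(2K)$. By~\eqref{e:rough}, the $\nu_N$-probability that one of length at most $n(\log n)^4$ is violated is at most $\eps_n$. Let $z\leq2n$ be the right end of the last window. A longer removed interval $[i,j]$ is not violated if $[z,j]$ has slack at least $\sqrt{2(K+1)n}$. Lemma~\ref{l:slack} bounds the probability that this fails for some such $j$ by $C\sqrt K(\log n)^{-2}$. The claim follows.

Integrate out the windows. With respect to the product of the laws $\mu_{|\xi_i|}$, the blocks under $\nu_N$ have a density proportional to
$$
\prod_{i=1}^Kh(\xi_{i-1},\xi_i).
$$
Here $h(\xi,\xi')\leq1$ is the probability that inserting a sample of $\mu_g$ between $\xi$ and $\xi'$ produces no violation.

\emph{Step 2: compatible blocks.} Let $T_a$ be the sum of the last $a$ steps of $\xi$, and $T'_b$ the sum of the first $b$ steps of $\xi'$. Call $(\xi,\xi')$ \emph{compatible} if, for all $a,b\geq0$,
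$$
|T_a|\leq\sqrt{a+1}-\eta,\qquad|T'_b|\leq\sqrt{b+1}-\eta,\qquad|T_a+T'_b|\leq\sqrt{a+b+g}-\eta.
$$
In this case any window with steps bounded by $\eta/g$ can be inserted. By~\eqref{e:cube}, $h(\xi,\xi')\geq c_1:=(\eta/g)^g$.

Suppose that $\xi$ and $\xi'$ are independent, with laws $\mu_{|\xi|}$ and $\mu_{|\xi'|}$. The first two conditions fail with probability at most $C\eta$, by Lemma~\ref{l:slack}. The third holds automatically for $a+b\leq g/2$, since $|T_a+T'_b|\leq\sqrt{2(a+b)}$. The remaining cases are covered by~\eqref{e:sum}. So the probability of incompatibility is at most $\delta=C\eta+C/\log\log g$. Choose $\eta$ and $g$ so that $2C_0^4(4\delta)^{1/4}\leq1/2$.

\emph{Step 3: swapping.} Take independent samples $(\xi_i)$ from $\nu_N$ and $(\xi'_i)$ from $\nu_{N'}$. Call $i\in\{1,\ldots,K\}$ \emph{good} if all four pairs in $\{\xi_{i-1},\xi'_{i-1}\}\times\{\xi_i,\xi'_i\}$ are compatible, and \emph{bad} otherwise.

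If all blocks were independent, each index would be bad with probability at most $4\delta$, and these events would be independent for pairwise nonadjacent indices. Any $K/2$ indices include at least $K/4$ pairwise nonadjacent ones. By Step 1 and $4K$ applications of~\eqref{e:C0}, the probability of at least $K/2$ bad indices is at most
$$
\eps_n+C_0^{4K}2^K(4\delta)^{K/4}\leq\eps_n+2^{-K}.
$$

Let $\mathcal F$ be generated by $\xi_K,\xi'_K$ and the unordered pairs $\{\xi_i,\xi'_i\}$, $i<K$. It determines the good indices. Order each pair by a fixed rule, let $\sigma_i=\pm1$ indicate which member belongs to the first sample, and put $\sigma_K=1$.

By the product form of the density, the signs $\sigma_{i-1}\sigma_i$ are conditionally independent given $\mathcal F$. At a good index both values of the sign have weights in $[c_1^2,1]$. Since $\sigma_0$ is the product of these signs,
$$
|\E[\sigma_0\mid\mathcal F]|\leq(1-c_1^2)^{\#\{\text{good indices}\}}.
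$$
The total variation distance between the laws of $\xi_0$ and $\xi'_0$ is at most $\E|\E[\sigma_0\mid\mathcal F]|$. Together with Step 1, this gives the bound $\eps_n+2^{-K}+(1-c_1^2)^{K/2}$, which proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:qs}}]
By Lemma~\ref{l:mix}, the laws of any fixed number of initial steps under $\mu_N$ converge in total variation as $N\to\infty$. The limits are consistent and define a law $\mu_\infty$. Apply the lemma with $\lfloor n/2\rfloor$ in place of $n$, let $N'\to\infty$, and reverse time.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:main}}]
Fix $p$ and let $P_k=(\mu_\infty\otimes\mu_\infty)(G_k)$. By~\eqref{e:C0}, $P_k$ decreases to a limit $P_\infty\geq1/C_0$.

By~\eqref{e:exp}, Proposition~\ref{p:flow}(b) applies, uniformly in $N$. Letting $N\to\infty$, we get along powers of $2$
$$
1-\frac{P_k}{P_{k/2}}\sim s_k-s_{2k}.
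$$
The sum over dyadic scales telescopes, and so
\begin{equation}\label{e:P}
\log\frac{P_k}{P_\infty}\sim s_{2k}\sim\frac1{2\log\log k}.
\end{equation}

Now let $n$ be arbitrary, and let $k$ be the largest power of $2$ not exceeding $n/2$. By~\eqref{e:rough} and Theorem~\ref{t:qs},
$$
\frac{Z_{2n}}{Z_n^2}=(\mu_n\otimes\mu_n)(G_n)=(\mu_n\otimes\mu_n)(G_k)+O(\eps_n)=P_k+o(1/\Lambda).
$$
Put $z_n=\log Z_n+\lambda n$. Using~\eqref{e:P}, we obtain
$$
z_{2n}-2z_n=\log P_\infty+\frac{1+o(1)}{2\log\log n}.
$$
The sequence $z_n$ is bounded by Theorem~\ref{t:unif}. Therefore
$$
z_n=-\sum_{j=0}^\infty2^{-j-1}\big(z_{2^{j+1}n}-2z_{2^jn}\big)=-\log P_\infty-\frac{1+o(1)}{2\log\log n},
$$
the last step by dominated convergence. The theorem follows with $A=1/P_\infty$.
\end{proof}

\end{document}
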